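# Offline Clustering of Linear Bandits: The Minimax Price of Small Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline clustering of bandits, a learner chooses an action for one user from the logs of many users, who fall into unknown clusters. Liu et al. (2025a) bound the suboptimality by a noise term plus a bias term. Their lower bound reflects only the noise, so the cost of not knowing the clusters has remained open. We determine this cost. Suppose each user has $n$ samples with coverage $\lambda$ in dimension $d$, there are at most $J$ clusters with gap $\gamma$, and the test user's cluster has at least $m$ members. For finite action sets and at least polylogarithmic $J$, the minimax suboptimality is, up to logarithms,

$$
\frac{1}{\sqrt{\lambda n}}\Big(\frac1{\sqrt m}+\Phi(\lambda n\gamma^2)\Big),\qquad
\Phi(s)=\begin{cases}1,& s\le 1,\\ \min\{1,\,Jd/(ms^2)\},&1<s\le\sqrt d,\\ 0,&s>\sqrt d.\end{cases}
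$$

We give two algorithms, both valid for general action sets and unequal sample sizes. Off-GLUB attains this rate without knowing $\gamma$, $J$ or $m$. Off-PLUB runs in polynomial time and reduces the data each user needs for bias-free pooling by a factor $\sqrt d$, which is optimal when $J$ is unrestricted.

## 1 Introduction

Clustering of bandits (Gentile et al., 2014) speeds up personalized decisions by sharing data among users with the same preferences. Liu et al. (2025a) introduced its offline version, Off-ClusBand, in which the logs are fixed in advance. Their main result (Theorem 4.4) concerns Off-C²LUB, which connects users whose estimates are confidently within a threshold $\hat\gamma$. It states that

$$
\mathrm{SubOpt}\le\tilde O\Big(\sqrt{\frac{d}{\lambda N_{\mathcal V}}}+\frac{\eta_{\mathcal W}\,\hat\gamma}{\lambda}\Big). \tag{1}
$$

Here $N_{\mathcal V}$ counts the pooled samples, $\eta_{\mathcal W}$ is the fraction that come from other clusters, and $\lambda\le 1/d$ is the action regularity parameter. A user is connected only after about $d/(\lambda\hat\gamma^2)+1/\lambda^2$ samples.

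The **main open question** is how much of this bias and this data requirement is real. We show that the obstruction comes from *small* clusters. A group of users can be recognized as foreign long before any single member can. Once $s=\lambda n\gamma^2$ exceeds a polylogarithm, each foreign cluster can therefore slip only about $d/s^2$ users into the pool, however large it is. These users bias the decision on the scale $1/\sqrt{\lambda n}$, and no algorithm can remove that bias.

**Table 1.** Suboptimality for finite action sets, in units of $1/\sqrt{\lambda n}$ and up to logarithms.

| Data per user | Bound (1) with $\hat\gamma=\gamma$ | Minimax rate (this paper) |
|---|---|---|
| $s\lesssim1$ | $\sqrt d$ | $1$ |
| $1\lesssim s\lesssim\sqrt d$ | $\sqrt d$ | $m^{-1/2}+\min\{1,Jd/(ms^2)\}$ |
| $\sqrt d\lesssim s\lesssim d$ | $\sqrt d$ | $m^{-1/2}$ |
| $s\gtrsim d$ | $\sqrt{d/m}$ | $m^{-1/2}$ |

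**Contributions.** (i) Section 4 presents Off-GLUB, which tests groups of users. Theorem 4.3 replaces $\sqrt d$ in (1) by the Gaussian width of the action set, caps each foreign cluster's share of the bias, and replaces the bias scale $\hat\gamma/\lambda$ by $1/\sqrt{\lambda n}$. The algorithm takes exponential time.

(ii) Section 5 presents Off-PLUB, which runs in polynomial time. Theorem 5.1 improves both terms of (1). Without knowing $\gamma$, it attains the pooled rate of all homogeneous users who have $\tilde O(\sqrt d/(\lambda\gamma^2))$ samples.

(iii) Theorem 5.3 gives a lower bound on the bias that matches every row of Table 1.

## 2 Related Works

**Offline Bandits and Clustering of Bandits.** Li et al. (2022) study offline linear bandits with one user. The lower bound of Liu et al. (2025a) applies that work to the pooled cluster, so it does not depend on $\gamma$ or $J$. Liu et al. (2025b) extend the threshold method to preference feedback and to logs without regularity. Under regularity they obtain $\tilde O(\sqrt{d/\lambda}\,(N_{\mathcal V}^{-1/2}+\hat\gamma\sqrt{\eta_{\mathcal W}}))$.

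**Multi-Task Learning and Mixtures.** Duan and Wang (2023) and Chakraborty and Maity (2026) study $\ell_2$ estimation from related tasks, including clustered ones. Blanchard et al. (2024) select neighbors by pairwise tests with squared resolution of order $\sqrt d$, and Off-PLUB carries their idea over to bandit logs. For *balanced* Gaussian mixtures, Even et al. (2024) show that exact clustering becomes possible at $s\approx1+\sqrt{d/m}$, up to logarithms. Off-ClusBand has no balance assumption, and we show that this changes the answer polynomially. Mean-shift contamination (Kotekal and Gao, 2025; Diakonikolas et al., 2025) takes the fraction of outliers as given. Here the effective fraction is determined by the gap, the dimension and the number of clusters.

**Techniques.** The per-user estimator is the $W$-decorrelation of Deshpande et al. (2018), started from zero. Cross inner products are a standard two-sample statistic (Chen and Qin, 2010). Our coherence test is a relative of resilience (Steinhardt et al., 2018). We peel off large groups first, as Ailon et al. (2013) do, and analyze this with the harmonic sum from greedy set cover (Chvátal, 1979). The selection rules follow Lepski (1991). The lower bound combines Chebyshev moment matching (Wu and Yang, 2019) with the second moment method for planted models (Banks et al., 2018).

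## 3 Problem Formulation

There are $U$ users, divided into unknown clusters $\mathcal V(1),\dots,\mathcal V(J)$. A user $v\in\mathcal V(j)$ has preference vector $\theta_v=\theta^j\in\mathbb R^d$ with $\|\theta_v\|\le1$. Distinct clusters are at Euclidean distance at least $\gamma\in(0,2]$. User $v$ has a log $(a_v^i,r_v^i)_{i\le N_v}$ of fixed length. We write $N_S=\sum_{v\in S}N_v$, and $N$ for the total.

**Assumption 3.1 (Action Regularity).** Logs of different users are independent. For every $v$ and $i$, we have $\|a_v^i\|\le1$ and $\mathbb E[a_v^i(a_v^i)^\top\mid\text{earlier samples of }v]\succeq\lambda I$, where $\lambda>0$ is known. Given those samples and $a_v^i$, the noise $r_v^i-\langle\theta_v,a_v^i\rangle$ is centered and 1-subgaussian.

**Remark 3.2 (Discussion on Assumption 3.1).** Assumption 3.1 of Liu et al. (2025a) gives our covariance condition with $\lambda=\tilde\lambda_a$. Indeed, in their notation, the minimum of $\langle x,a\rangle^2$ over the candidate set has mean at least $\int_0^{\lambda_a}(1-e^{-(\lambda_a-z)^2/2\sigma^2})^S\,dz=\tilde\lambda_a$ for each unit vector $x$ (Wang et al., 2023). Their i.i.d. alternative gives it with $\lambda=\lambda_a$. They leave the logging policy unspecified. We allow any policy that adapts to the user's own history, which covers both schemes in their experiments.

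Fix a test user $u$, in cluster $j_u$, and a compact action set $\mathcal A$ in the unit ball. An algorithm that outputs $\hat a$ has $\mathrm{SubOpt}=\max_{a\in\mathcal A}\langle\theta_u,a-\hat a\rangle$. For $\delta\in(0,1)$ and $g\sim\mathcal N(0,I_d)$, define

$$
\|x\|_{\mathcal A}=\max_{a\in\mathcal A}|\langle a,x\rangle|,\qquad w=1+\mathbb E\|g\|_{\mathcal A},\qquad L=\log\frac{128\,dUN}{\delta}.
$$

Thus $w\le1+\min\{\sqrt d,\sqrt{2\log(2|\mathcal A|)}\}$. We discard users with fewer than $8L/\lambda$ samples and assume $u$ is not one of them. The letters $c$ and $C$ denote universal constants.

## 4 Algorithm for General Cases: Off-GLUB

### 4.1 Algorithm 1: Off-GLUB

Off-GLUB (Offline Group-tested Clustering of Bandits) pools a set of users only if no two of its subgroups look different.

**Input and Initialization.** The input is a sample floor $n\ge8L/\lambda$, which plays the role of $\hat\gamma$. Cut each log into four consecutive folds of length $\lfloor N_v/4\rfloor$, and put $p_v=\lambda N_v/(8L)\ge1$. On fold $f$, with samples $(a_i,r_i)$, compute

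$$
R_0=I,\qquad R_i=R_{i-1}\Big(I-\frac{a_ia_i^\top}{p_v}\Big),\qquad X_v^f=\frac1{p_v}\sum_iR_{i-1}a_ir_i. \tag{2}
$$

For a set $S$ of users, let $X_S^f$ and $\theta_S$ be the averages of $X_v^f$ and $\theta_v$ with weights $N_v/N_S$. Define

$$
\Gamma(S,S')=\langle X_S^1-X_{S'}^1,\;X_S^2-X_{S'}^2\rangle,\qquad F(S)=\langle X_S^3-X_u^3,\;X_S^4-X_u^4\rangle.
$$

With $c_1\ge8$ a sufficiently large universal constant, the thresholds are

$$
Q_n(z)=\frac{c_1L}{\lambda}\Big(\frac Ln+\sqrt{\frac{dL}{nz}}\Big),\qquad \mathrm{CI}(z)=\frac{c_1Lw}{\sqrt{\lambda z}},\qquad \mathrm{CI}_n(z)=\mathrm{CI}(z)+\frac{c_1L}{\sqrt{\lambda n}}.
$$

Call $v\ne u$ *active* if $N_v\ge n$. A *$k$-block* is a set $S$ of at most $2k$ active users with $N_S\ge kn$. A nonempty set $T$ of active users is *coherent* if, for all integers $k\ge1$ and all $k$-blocks $S,S'\subseteq T$,

$$
\Gamma(S,S')\le Q_n(kn)\quad\text{and}\quad\|X_S^1-X_{S'}^1\|_{\mathcal A}\le \mathrm{CI}_n(kn).
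$$

Singletons are always coherent.

> **Algorithm 1 (Off-GLUB)**
>
> *Cluster Phase*
>
> 1. From the active users, repeatedly remove a coherent set with the most samples. Call the resulting parts $T_1,T_2,\dots$
> 2. Let $n_0=\min\{n,N_u\}$. Let $\hat T$ be the first $T_i$ with $F(T_i)\le F(T_l)+16\,Q_{n_0}(N_{T_l})$ for all $l>i$. If no user is active, let $\hat T=\{u\}$.
>
> *Decision Phase*
>
> 3. Set $\tilde\theta=X^3_{\hat T}$ if $\|X^3_{\hat T}-X_u^3\|_{\mathcal A}\le2\,\mathrm{CI}(N_u)$, and $\tilde\theta=X_u^3$ otherwise.
> 4. Output $\hat a\in\arg\max_{a\in\mathcal A}\langle\tilde\theta,a\rangle$.

**Cluster Phase.** The first coherence test limits how many users of a foreign cluster can join a part. The second limits how far they can move its reward estimates. Step 2 uses only differences of scores. This cancels the product of the test user's own two errors, which has order $\sqrt d/(\lambda N_u)$ and could exceed $\gamma^2$.

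**Decision Phase.** Step 3 keeps the single-user guarantee, up to a constant, even when clustering fails.

### 4.2 Upper Bound for Off-GLUB

Let $\mathcal V_n(j)$ be the active users of cluster $j$, and let $\mathcal R_n=\{u\}\cup\mathcal V_n(j_u)$.

**Definition 4.1 (Confusable Samples).** For $j\ne j_u$, let $\Delta_j=\|\theta^j-\theta_u\|$ and $s_j=\lambda n\Delta_j^2/(280c_1L^2)$. Set

$$
B_j=\begin{cases}N_{\mathcal V_n(j)},&s_j\le1,\\ \min\{N_{\mathcal V_n(j)},\;nd/s_j^2\},&1<s_j\le\sqrt d,\\ 0,&s_j>\sqrt d,\end{cases}\qquad B=\sum_{j\ne j_u}B_j,\qquad\eta_n=\frac B{N_{\mathcal R_n}}.
$$

These quantities depend only on the instance and the floor. The pooled guarantee uses two conditions:

$$
\eta_n\le\frac1{32L},\qquad\text{and}\qquad N_u\ge n\ \text{ or }\ \gamma^2\ge512\,Q_{N_u}(N_{\mathcal R_n}). \tag{3}
$$

**Lemma 4.2 (Estimation of the Set $\mathcal R_n$).** Suppose (3) holds and $N_u<N_{\mathcal R_n}/2$. With probability at least $1-\delta$,

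$$
N_{\hat T}\ge N_{\mathcal R_n}/4\qquad\text{and}\qquad N_{\hat T\setminus\mathcal R_n}\le B<N_{\hat T\cap\mathcal R_n}.
$$

**Theorem 4.3.** With probability at least $1-\delta$, Off-GLUB has $\mathrm{SubOpt}\le6\,\mathrm{CI}(N_u)$ and, if (3) holds,

$$
\mathrm{SubOpt}\le CL\Big(\frac{w}{\sqrt{\lambda N_{\mathcal R_n}}}+\frac{\eta_n}{\sqrt{\lambda n}}\Big). \tag{4}
$$

Consequently, whenever $N_u\ge n$, and for every value of $\eta_n$,

$$
\mathrm{SubOpt}\le CL^2w\Big(\frac1{\sqrt{\lambda N_{\mathcal R_n}}}+\frac{\min\{1,\eta_n\}}{\sqrt{\lambda n}}\Big). \tag{5}
$$

The proofs are in Appendices A.1 and A.2.

**Remark 4.4 (Analysis of Theorem 4.3).** The **noise** term depends on $w$, which is logarithmic for finite action sets. In the **bias** term, a cluster with $s_j>1$ contributes at most $nd/s_j^2$ samples. At the floor $n\approx d/(\lambda\hat\gamma^2)$ implicit in Off-C²LUB, the bias scale is $\hat\gamma/\sqrt d$, against $\hat\gamma/\lambda\ge d\hat\gamma$ in (1).

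The last alternative in (3) covers a test user with little data. Up to logarithms it asks for
$$
N_u\gtrsim\frac1{\lambda\gamma^2}\Big(1+\frac{d}{\lambda\gamma^2N_{\mathcal R_n}}\Big).
$$
For a large cluster this is $d$ times less than Off-C²LUB requires.

### 4.3 Strategies for Choosing $n$

**Case 1: Equal Sample Sizes.** Take the floor to be the common sample size, so that nothing is tuned. Let $\mathcal I(n,m,J,\gamma)$ be the class of instances satisfying Assumption 3.1 with $N_v=n$ for all $v$, at most $J$ clusters, gap at least $\gamma$, and $|\mathcal V(j_u)|\ge m$.

**Corollary 4.5.** On every instance in $\mathcal I(n,m,J,\gamma)$, with probability at least $1-\delta$,

$$
\mathrm{SubOpt}\le\frac{CL^2w}{\sqrt{\lambda n}}\Big(\frac1{\sqrt m}+\Phi\Big(\frac{\lambda n\gamma^2}{280c_1L^2}\Big)\Big).
$$

This follows from (5), since $N_{\mathcal R_n}\ge mn$ and each $B_j$ is nonincreasing in $\Delta_j\ge\gamma$.

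**Case 2: Unequal Sample Sizes.** Raising the floor shrinks $\mathcal R_n$ and increases every $s_j$. Any floor above $280c_1L^2\sqrt d/(\lambda\gamma^2)$ gives $\eta_n=0$. The next section reaches this regime without knowing $\gamma$.

## 5 Algorithm for Sufficient Dataset: Off-PLUB

### 5.1 Algorithm 2: Off-PLUB

Off-PLUB uses only pairwise tests. For a floor $n\in[8L/\lambda,N_u]$, define

$$
\mathcal N_n=\{u\}\cup\{v\ne u:\ N_v\ge n,\ \Gamma(\{u\},\{v\})\le Q_n(n)\},\qquad \hat\gamma_n=2\sqrt{Q_n(n)}=\tilde O\Big(\frac{d^{1/4}}{\sqrt{\lambda n}}\Big).
$$

The algorithm runs the Decision Phase of Algorithm 1 with $\hat T=\mathcal N_n$. If no floor is supplied, its candidates are the values $N_v\le N_u$, and it takes the smallest candidate $n$ such that

$$
\|X^3_{\mathcal N_n}-X^3_{\mathcal N_{n'}}\|_{\mathcal A}\le2\,\mathrm{CI}(N_{\mathcal N_{n'}})\quad\text{for all candidates }n'>n. \tag{6}
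$$

It runs in polynomial time, given linear optimization over $\mathcal A$.

### 5.2 Upper Bound for Off-PLUB

**Theorem 5.1.** Each statement holds with probability at least $1-\delta$.

(a) For a supplied floor $n$, we have $\mathcal R_n\subseteq\mathcal N_n$, and every $v\in\mathcal N_n$ satisfies $\|\theta_v-\theta_u\|\le\hat\gamma_n$. With $\eta_{\mathcal W}=N_{\mathcal N_n\setminus\mathcal R_n}/N_{\mathcal N_n}$,

$$
\mathrm{SubOpt}\le6\min\Big\{\mathrm{CI}(N_u),\ \frac{c_1Lw}{\sqrt{\lambda N_{\mathcal N_n}}}+\eta_{\mathcal W}\,\hat\gamma_n\Big\}.
$$

(b) Let $n^*=4c_1L(L+\sqrt{dL})/(\lambda\gamma^2)$ and $\mathcal R^*=\{v\in\mathcal V(j_u):N_v>n^*\}$. With rule (6), $\mathrm{SubOpt}\le6\,\mathrm{CI}(N_u)$. If $N_u>n^*$, then also $\mathrm{SubOpt}\le18\,\mathrm{CI}(N_{\mathcal R^*})$.

The proof is in Appendix A.3.

**Remark 5.2 (Analysis of Theorem 5.1).** When $\hat\gamma_n=\hat\gamma$, part (a) has the form of (1), with $w$ in place of $\sqrt d$ and no factor $1/\lambda$ in the bias. It admits homogeneous users once they have $\tilde O(\sqrt d/(\lambda\hat\gamma^2))$ samples. Part (b) improves the guarantee for Off-CLUB (Liu et al., 2025a, Theorem 5.2), which needs about $d/(\lambda\gamma^2)+1/\lambda^2$ samples from *every* user.

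### 5.3 Lower Bound for Off-ClusBand Problem and Optimality

**Theorem 5.3 (Lower Bound).** Let $d\ge2$, $\lambda\le1/d$, $U\ge2m$ and $\kappa=\lceil\log_2(dU)\rceil+15$. Suppose $J\ge6\kappa^2$, $\gamma\le1/(10\kappa)$ and $n\ge3\kappa/\lambda$. For every action set $\mathcal A$ and every algorithm, there is an instance in $\mathcal I(n,m,J,\gamma)$ on which, with probability at least $1/4$,

$$
\mathrm{SubOpt}\ge\frac{c\,\mathrm{diam}(\mathcal A)}{\sqrt{\lambda n}}\Big(\frac1{\sqrt m}+\kappa^{-9}\,\Phi(50\kappa^2\lambda n\gamma^2)\Big).
$$

The instance has Gaussian noise and i.i.d. actions with second moment $\lambda I$. The proof is in Appendix A.4.

**Remark 5.4 (Comparison Between Upper and Lower Bounds).** For finite action sets of constant diameter, Corollary 4.5 and Theorem 5.3 agree up to logarithmic factors in the rate and in the argument of $\Phi$. Solving $\Phi\le m^{-1/2}$ shows that, up to logarithms, the known-cluster rate is reached at

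$$
n\approx\frac1{\lambda\gamma^2}\max\Big\{1,\ \sqrt{d\,\min\{1,J/\sqrt m\}}\Big\}.
$$

The $\sqrt d$ requirement of Off-PLUB is therefore optimal when $J\ge\sqrt m$, even with two actions. For smaller $J$, Off-GLUB needs less. For example, if $m=d^2$ and $J=\sqrt d$, the guarantees require $s\approx d$ for Off-C²LUB, $s\approx d^{1/2}$ for Off-PLUB, and the optimal $s\approx d^{1/4}$ for Off-GLUB.

## 6 Conclusion

We characterized the bias in offline clustering of bandits and traced it to clusters too small to detect. Three questions remain. The lower bound does not cover $J<6\kappa^2$. For action sets of large width and $\eta_n>1/(32L)$, the bias in (5) carries an extra factor $w$. Finally, we do not know whether the middle regime of $\Phi$ is attainable in polynomial time. The low-degree barriers of Even et al. (2024) suggest that it may not be.

## References

- N. Ailon, Y. Chen, H. Xu (2013). Breaking the small cluster barrier of graph clustering. *ICML*.
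- J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. arXiv:1607.05222.
- G. Blanchard, J.-B. Fermanian, H. Marienwald (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.
- A. Chakraborty, S. Maity (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- S. X. Chen, Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*
- V. Chvátal (1979). A greedy heuristic for the set-covering problem. *Math. Oper. Res.*
- Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy (2018). Accurate inference for adaptive linear models. *ICML*.
- I. Diakonikolas, G. Iakovidis, D. Kane, T. Pittas (2025). Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.
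- Y. Duan, K. Wang (2023). Adaptive and robust multi-task learning. *Ann. Statist.*
- B. Even, C. Giraud, N. Verzelen (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
- C. Gentile, S. Li, G. Zappella (2014). Online clustering of bandits. *ICML*.
- S. Kotekal, C. Gao (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inf. Theory*.
- O. Lepski (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- G. Li, C. Ma, N. Srebro (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. *NeurIPS*.
- C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.
- J. Liu, Z. Zhang, X. Wang, X. Liu, J. C. S. Lui, M. Hajiesmaili, C. Joe-Wong (2025a). Offline clustering of linear bandits: The power of clusters under limited data. arXiv:2505.19043.
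- J. Liu, F. Ghaffari, X. Wang, X. Liu, M. Hajiesmaili, C. Joe-Wong (2025b). Offline clustering of preference learning with active-data augmentation. arXiv:2510.26301.
- J. Steinhardt, M. Charikar, G. Valiant (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*.
- Z. Wang, J. Xie, X. Liu, S. Li, J. C. S. Lui (2023). Online clustering of bandits with misspecified user models. *NeurIPS*.
- Y. Wu, P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*

## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 4.2

**The good event.** We apply Lemma B.2. In its notation, the averaging weights of a set $S$ have $\sigma^2=8L/(\lambda N_S)$.

For $k$-blocks $S,S'$, let $y=\theta_S-\theta_{S'}$ and $e^f=X_S^f-X_{S'}^f-y$. The corresponding weights have $\sigma^2\le32L/(\lambda kn)$, and

$$
\Gamma(S,S')-\|y\|^2=\langle y,e^1+e^2\rangle+\langle e^1,e^2\rangle.
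$$

Take $t=5kL$. In absolute value, the linear term is at most $C\|y\|L/\sqrt{\lambda n}\le\frac12\|y\|^2+C'L^2/(\lambda n)$, and the bilinear term is at most $CL(\sqrt{dkL}+kL)/(\lambda kn)$. For large $c_1$, these bounds and Lemma B.2(b) give

$$
\big|\Gamma(S,S')-\|y\|^2\big|\le\tfrac12\|y\|^2+Q_n(kn),\qquad\|e^1\|_{\mathcal A}\le \mathrm{CI}_n(kn). \tag{7}
$$

There are at most $U^{4k}$ pairs of $k$-blocks, so the union bound costs $\sum_k12U^{4k}e^{-5kL}\le13e^{-L}$.

The parts $T_i$ depend only on folds 1 and 2. For a part $T$, let $y_T=\theta_T-\theta_u$ and $e_T^f=X_T^f-\theta_T$. Let $e_u^f=X_u^f-\theta_u$ and $Z=\langle e_u^3,e_u^4\rangle$. Then

$$
F(T)-Z-\|y_T\|^2=\langle y_T,e_T^3-e_u^3+e_T^4-e_u^4\rangle+\langle e_T^3,e_T^4\rangle-\langle e_T^3,e_u^4\rangle-\langle e_u^3,e_T^4\rangle.
$$

Take $t=2L$ and use $N_T,N_u\ge n_0$. The linear term is at most $C\|y_T\|L/\sqrt{\lambda n_0}$, and each bilinear term is at most $CL(\sqrt{dL}+L)/(\lambda\sqrt{n_0N_T})$. Hence, for all parts $T$,

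$$
\big|F(T)-Z-\|y_T\|^2\big|\le\tfrac12\|y_T\|^2+Q_{n_0}(N_T), \tag{8}
$$

$$
\|e_T^3\|_{\mathcal A}\le \mathrm{CI}(N_T),\qquad\|e_u^3\|_{\mathcal A}\le \mathrm{CI}(N_u). \tag{9}
$$

This costs at most $21Ue^{-2L}$. Including the event of Lemma B.2, (7)–(9) hold together with probability at least $1-\delta$. The rest of the argument is deterministic.

**Coherent sets.** By (7), every nonempty subset of a set $\mathcal V_n(j)$ is coherent. Conversely, let $T$ be coherent, let $S,S'\subseteq T$ be nonempty, and put $z=\min\{N_S,N_{S'}\}$. We claim that

$$
\|\theta_S-\theta_{S'}\|^2\le6\,Q_n(z),\qquad\|\theta_S-\theta_{S'}\|_{\mathcal A}\le3\,\mathrm{CI}_n(z). \tag{10}
$$

Let $k=\lfloor z/n\rfloor\ge1$. Each of $S,S'$ can be partitioned into $k$-blocks: a set of at most $2k$ users is itself one, and a larger set can be cut into pieces of $k$ to $2k$ users. For two blocks, coherence and (7) give the bounds $4Q_n(kn)$ and $2\,\mathrm{CI}_n(kn)$. Now $\theta_S-\theta_{S'}$ is a convex combination of block differences, and $kn\ge z/2$. This proves (10).

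We also record that, for $j\ne j_u$,

$$
n\le z\le N_{\mathcal V_n(j)}\ \text{ and }\ \Delta_j^2\le140\,Q_n(z)\quad\Longrightarrow\quad z\le B_j. \tag{11}
$$

Indeed, the hypothesis gives $s_j\le\frac12(1+\sqrt{dn/z})$. So either $s_j\le1$, or $1<s_j\le\sqrt{dn/z}\le\sqrt d$.

For a part $T_i$, write $x_i=N_{T_i\cap\mathcal V(j_u)}$ and $x_{ij}=N_{T_i\cap\mathcal V(j)}$. Combining (10) and (11),

$$
\min\{x_i,x_{ij}\}\le B_j\qquad(j\ne j_u). \tag{12}
$$

**Peeling finds the cluster.** Let $M=N_{\mathcal V_n(j_u)}>N_{\mathcal R_n}/2$. By (3), $B\le M/(16L)$. We show by induction on $i$ that

$$
x_1,\dots,x_i\le B\quad\Longrightarrow\quad x_1+\dots+x_i\le M/8.
$$

Fix $l\le i$. By the induction hypothesis, at least $7M/8$ samples of the test cluster remain before step $l$. Their users form a coherent set, so $N_{T_l}\ge7M/8\ge4B$. By (12), the clusters with $B_j<x_l$ contribute at most $B$ samples to $T_l$. The foreign clusters with $B_j\ge x_l$ thus contribute at least $N_{T_l}-2B\ge N_{T_l}/2$. It follows that

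$$
x_l\le2\sum_{j\ne j_u}B_j\,\frac{x_{lj}}{N_{T_l}}.
$$

Let $z_{lj}$ be the number of samples of cluster $j$ that remain before step $l$. The greedy choice gives $N_{T_l}\ge z_{lj}$, and $x_{lj}=z_{lj}-z_{l+1,j}$. Hence $\sum_lx_{lj}/N_{T_l}\le1+\frac12+\dots+\frac1N\le L$. Therefore $\sum_{l\le i}x_l\le2BL\le M/8$, which completes the induction.

Since $\sum_ix_i=M$, some part has $x_i>B$. Let $T^*$ be the first. The induction and (12) give

$$
N_{T^*}\ge7M/8,\qquad N_{T^*\setminus\mathcal R_n}\le B<N_{T^*\cap\mathcal R_n}.
$$

It remains to show that $\hat T=T^*$.

**Step 2 selects $T^*$.** Write $Q^*=Q_{n_0}(N_{T^*})$. At least half of the samples of $T^*$ are homogeneous. Applying (10) to $T^*$ and $T^*\cap\mathcal R_n$ gives $\|y_{T^*}\|^2\le9Q^*$. By (8), $F(T^*)\le Z+15Q^*$, while every part has $F(T_l)\ge Z-Q_{n_0}(N_{T_l})$. Later parts have no more samples than $T^*$, so $T^*$ passes the test in Step 2.

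Suppose that an earlier part $T_i$ passes. Comparing it with $T^*$ and using (8),

$$
Z+\tfrac12\|y_{T_i}\|^2-Q^*\le F(T_i)\le Z+31Q^*.
$$

So $\|y_{T_i}\|^2\le64Q^*$. For each $j\ne j_u$ with $x_{ij}>0$, (10) then yields

$$
\Delta_j^2\le2\|y_{T_i}\|^2+2\|\theta^j-\theta_{T_i}\|^2\le128\,Q^*+12\,Q_n(x_{ij}).
$$

If $N_u\ge n$, the right side is at most $140\,Q_n(\min\{x_{ij},N_{T^*}\})$. As $N_{T^*}>B$, (11) gives $x_{ij}\le B_j$.

If $N_u<n$, then $N_{T^*}\ge N_{\mathcal R_n}/4$ and (3) give $128Q^*\le\gamma^2/2\le\Delta_j^2/2$. Thus $\Delta_j^2\le24\,Q_n(x_{ij})$, and again $x_{ij}\le B_j$.

Since also $x_i\le B$, we get $N_{T_i}\le2B<N_{T^*}$. This contradicts the greedy order. ∎

### A.2 Proof of Theorem 4.3

Work on the event (7)–(9), whose probability bound did not use (3). Step 4 gives $\mathrm{SubOpt}\le2\|\tilde\theta-\theta_u\|_{\mathcal A}$. Let $\epsilon=\|X^3_{\hat T}-\theta_u\|_{\mathcal A}$. By (9), Step 3 keeps $X^3_{\hat T}$ whenever $\epsilon\le \mathrm{CI}(N_u)$, and its output always has error at most $3\,\mathrm{CI}(N_u)$. Hence

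$$
\mathrm{SubOpt}\le6\min\{\mathrm{CI}(N_u),\epsilon\}. \tag{13}
$$

This proves the first claim. It also proves (4) when $N_u\ge N_{\mathcal R_n}/2$.

Otherwise, under (3), Lemma 4.2 applies. Let $O=\hat T\setminus\mathcal R_n$. If $O$ is empty, then $\theta_{\hat T}=\theta_u$. If not, apply (10) to $O$ and $\hat T\cap\mathcal R_n$:

$$
\|\theta_{\hat T}-\theta_u\|_{\mathcal A}=\frac{N_O}{N_{\hat T}}\|\theta_O-\theta_u\|_{\mathcal A}\le\frac{3N_O}{N_{\hat T}}\,\mathrm{CI}_n(N_O)\le3\,\mathrm{CI}(N_{\hat T})+\frac{12c_1L\eta_n}{\sqrt{\lambda n}}.
$$

Adding (9) and using $N_{\hat T}\ge N_{\mathcal R_n}/4$ proves (4).

Finally, if $N_u\ge n$ and $\eta_n>1/(32L)$, then $\mathrm{CI}(N_u)\le32L\min\{1,\eta_n\}\,\mathrm{CI}(n)$. Together with (4), this proves (5). ∎

### A.3 Proof of Theorem 5.1

Apply the derivation of (7) to each pair $\{u\},\{v\}$, with $k=1$ and floor $\min\{N_u,N_v\}$. Since $Q_n(n)$ decreases in $n$,

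$$
\big|\Gamma(\{u\},\{v\})-\|\theta_v-\theta_u\|^2\big|\le\tfrac12\|\theta_v-\theta_u\|^2+Q_n(n)\quad\text{for all }n\le\min\{N_u,N_v\}.
$$

The algorithm considers at most $U$ sets $\mathcal N_n$, and they depend only on folds 1 and 2. So (9) holds for all of them and for $u$. The total failure probability is at most $\delta$.

(a) The display shows that $\mathcal R_n\subseteq\mathcal N_n$, and that $\|\theta_v-\theta_u\|^2\le4Q_n(n)$ on $\mathcal N_n$. Thus $\|\theta_{\mathcal N_n}-\theta_u\|_{\mathcal A}\le\eta_{\mathcal W}\hat\gamma_n$, and (13) gives the bound.

(b) The first claim follows from (13). Suppose $N_u>n^*$. Every candidate $n>n^*$ has $\hat\gamma_n<\gamma$, so $\mathcal N_n=\mathcal R_n$ and $\|X^3_{\mathcal N_n}-\theta_u\|_{\mathcal A}\le \mathrm{CI}(N_{\mathcal R_n})$. The smallest such candidate $n^\circ$ therefore satisfies (6), and $\mathcal R_{n^\circ}=\mathcal R^*$. The selected floor is at most $n^\circ$, so its estimate is within $2\,\mathrm{CI}(N_{\mathcal R^*})$ of $X^3_{\mathcal R^*}$. Hence $\epsilon\le3\,\mathrm{CI}(N_{\mathcal R^*})$ in (13). ∎

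### A.4 Proof of Theorem 5.3

**Reduction to a Gaussian model.** Let each logged action be $\sqrt{\lambda d}$ times a uniformly random basis vector, and let the noise be $\mathcal N(0,1)$. Assumption 3.1 holds. By the Chernoff bound, no user sees any basis vector more than $\lfloor2n/d\rfloor$ times, except with probability $Ude^{-n/(3d)}\le2^{-15}$.

Up to this error, the logs can be simulated from $\lfloor2n/d\rfloor$ rewards per user and basis vector. By sufficiency, it is enough to treat algorithms that observe independent vectors

$$
Y_v\sim\mathcal N(\vartheta_v,I_d),\qquad\vartheta_v=\sqrt p\,\theta_v,\qquad p=\lambda d\lfloor2n/d\rfloor\in[\lambda n,2\lambda n].
$$

Rotate coordinates so that the first axis $e_1$ points along a diameter of $\mathcal A$. For any action, the suboptimalities under $\vartheta_u=be_1$ and $\vartheta_u=-be_1$ sum to $b\,\mathrm{diam}(\mathcal A)/\sqrt p$.

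Call $b>0$ *attainable* if there are two priors with $\vartheta_u=\pm be_1$ that each give $\mathcal I(n,m,J,\gamma)$ probability at least $0.96$, and whose laws of $(Y_v)$ are within total variation (TV) distance $0.4$. In that case, some instance in the class has

$$
\mathbb P\Big(\mathrm{SubOpt}\ge\frac{b\,\mathrm{diam}(\mathcal A)}{2\sqrt p}\Big)\ge0.3-0.04-2^{-15}\ge\frac14.
$$

Put $\bar s=p\gamma^2$ and $D=d-1$. We show that the following values are attainable:

1. $b=1/(2\sqrt m)$ in all cases;
2. $b=1/2$ if $\bar s\le1$;
3. some $b\ge c\kappa^{-9}\min\{1,Jd/(m\bar s^2)\}$ if $1<\bar s\le\sqrt D/(16\kappa^2)$.

These imply the theorem. Indeed, $\bar s\le50\kappa^2\lambda n\gamma^2$, the function $\Phi$ is nonincreasing, and $\bar s>\sqrt D/(16\kappa^2)$ forces $50\kappa^2\lambda n\gamma^2>\sqrt d$.

For item 1, place $m$ users, including $u$, at $\vartheta=\pm be_1$, and place the rest at $\theta=e_2$. For item 2, fix $m-1$ users at $\vartheta=e_1/2$ and all remaining users except $u$ at $\vartheta=-e_1/2$, and let $u$ join either side. In both cases the TV distance equals that between $\mathcal N(\frac12,1)$ and $\mathcal N(-\frac12,1)$, which is below $0.4$.

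For item 3, fix a small universal constant $c_0$ and set

$$
k=\max\Big\{1,\Big\lfloor\frac{c_0D}{\bar s^2\kappa^7}\Big\rfloor\Big\},\qquad b=\frac{\min\{1,Jk/m\}}{7200\,\kappa^2}.
$$

This $b$ has the required size. We first hide the shift among foreign users with independent preference vectors, and then merge those users into few clusters.

**Step 1: Matching moments.** Let $P$ be a polynomial of degree at most $\kappa$. Markov's polynomial inequality and the extremal property of the Chebyshev polynomial give

$$
|P(b)-P(-b)|\le2b\kappa^2\max_{[-1,1]}|P|,\qquad|P(0)|\le\Big(\frac{\kappa+1}{\kappa-1}\Big)^{\kappa}\max_{[4\bar s,\,4\bar s\kappa^2]}|P|.
$$

The last prefactor is at most $9$. By duality and Carathéodory's theorem, there are signed measures $\nu_1$ on $[-1,1]$ and $\nu_2$ on $[4\bar s,4\bar s\kappa^2]$, each with at most $\kappa+2$ atoms, such that for all such $P$

$$
\int P\,d\nu_1=P(b)-P(-b),\qquad\int P\,d\nu_2=P(0),\qquad\|\nu_1\|\le2b\kappa^2\le1,\qquad\|\nu_2\|\le9.
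$$

The product $\nu=\nu_1\otimes\nu_2$ has total mass zero. Its positive and negative parts $\nu^\pm$ therefore have a common mass $\varepsilon\le9b\kappa^2$. Define two distributions on *types* $(t,y)$:

$$
\pi_+=\frac{\delta_{(b,0)}+\nu^-}{1+\varepsilon},\qquad\pi_-=\frac{\delta_{(-b,0)}+\nu^+}{1+\varepsilon}.
$$

Give $u$ the type $(\pm b,0)$, and draw the types of $2m-1$ other users independently from $\pi_\pm$. Place any remaining users at $\theta=e_2$. In the *ungrouped* model, a user of type $(t,y)$ has $\vartheta=(t,\sqrt{y/D}\,g)$ with its own $g\sim\mathcal N(0,I_D)$. Its observation has density $\phi_t\otimes\psi_y$, where $\phi_t$ and $\psi_y$ are the densities of $\mathcal N(t,1)$ and $\mathcal N(0,(1+y/D)I_D)$.

Both densities extend analytically to complex parameters. With $\zeta=1+y/D$, direct integration gives

$$
\|\phi_t\|_{L^1}=e^{(\operatorname{Im}t)^2/2},\qquad\|\psi_y\|_{L^1}=\big(1+(\operatorname{Im}\zeta/\operatorname{Re}\zeta)^2\big)^{D/4}.
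$$

These are at most $e^2$ on $|t|=2$ and $e^{1/4}$ on $|y|=\sqrt D/2$. By Cauchy's estimates, the Taylor polynomials of degree $\kappa$ have $L^1$ error at most $e^22^{-\kappa}$ for $|t|\le1$, and at most $e^{1/4}2^{-\kappa}$ for $|y|\le\sqrt D/4$. All types lie in these ranges. Moreover,

$$
(1+\varepsilon)(\pi_+-\pi_-)=(\delta_b-\delta_{-b}-\nu_1)\otimes\delta_0+\nu_1\otimes(\delta_0-\nu_2),
$$

and both measures in parentheses on the right annihilate polynomials of degree at most $\kappa$. The two single-user mixtures thus differ in $L^1$ by at most $(3e^2+10e^{1/4})2^{-\kappa}\le36\cdot2^{-\kappa}$. Including the test user, the two ungrouped models are within TV distance $36m2^{-\kappa}+b\le0.01$.

**Step 2: Grouping.** For each type with $y>0$, group its users as in Lemma B.3, using groups of size $k$. The members of a group share one vector $g$, up to independent random signs. This defines the two priors.

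If $k=1$, the law of the observations does not change. Otherwise $ky^2/D\le16c_0/\kappa^3$. Conditionally on the types, Lemma B.3 bounds the change by $Cc_0/\kappa^2$ per type. There are at most $(\kappa+2)^2$ such types, so for small $c_0$ the total change is at most $0.1$ under each prior. The two laws are therefore within TV distance $0.21$.

**Step 3: Membership in the class.** The expected number of users with $y>0$ is at most $2m\varepsilon\le\min\{m,Jk\}/400$. With probability at least $0.99$, there are at most $\min\{m,Jk\}/4$ of them. The test cluster then has at least $m$ users. Each group yields at most two clusters, so the number of clusters is at most

$$
2\big(J/4+(\kappa+2)^2\big)+2\le J.
$$

Consider two distinct centers among the $2m$ users with types. The last $D$ coordinates of their difference are i.i.d. centered Gaussians with variance at least $4\bar s/D$. We have $\mathbb P(\chi_D^2\notin[D/4,4D])\le2e^{-0.3D}$ and $D\ge256\kappa^4$. A union bound shows that, with probability at least $0.99$, all these squared distances are at least $\bar s$, and all these centers satisfy $\|\vartheta\|^2\le1+16\bar s\kappa^2\le17\bar s\kappa^2$.

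In the original scale, the centers are $\gamma$-separated and have norm at most $\sqrt{17}\,\kappa\gamma\le1/2$. They are thus also $\gamma$-separated from $e_2$. This proves item 3. ∎

## Appendix B: Technical Lemmas

**Lemma B.1 (Talagrand's comparison inequality; see Liaw et al., 2017).** Suppose $\mathbb Ee^{\langle y,\xi\rangle}\le e^{\|y\|^2/2}$ for all $y\in\mathbb R^d$, and let $\mathcal A$ lie in the unit ball. For $t\ge1$, with probability at least $1-e^{-t}$, we have $\|\xi\|_{\mathcal A}\le C(\mathbb E\|g\|_{\mathcal A}+\sqrt t)$.

Let $\mathcal F_f$ be generated by the first $f$ folds of all users. For weights $\omega=(\omega_v)$, put $e^f(\omega)=\sum_v\omega_v(X_v^f-\theta_v)$ and $\sigma(\omega)^2=\sum_v\omega_v^2/p_v$.

**Lemma B.2.** There is an event $\mathcal E$ of probability at least $1-\delta/2$ with the following property. Let $t\ge1$, and let $\omega,\omega',y$ be $\mathcal F_{f-1}$-measurable. For each inequality below, the probability that $\mathcal E$ holds and the inequality fails is at most $3e^{-t}$.

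(a) $|\langle y,e^f(\omega)\rangle|\le C\sigma(\omega)\|y\|\sqrt t$.

(b) $\|e^f(\omega)\|_{\mathcal A}\le C\sigma(\omega)(w+\sqrt t)$.

(c) $|\langle e^f(\omega),e^{f+1}(\omega')\rangle|\le C\sigma(\omega)\sigma(\omega')(\sqrt{dt}+t)$.

*Proof.* Fix a user and a fold of length $h$, and write $p=p_v$. Let $\varepsilon_i$ be the reward noise and $W_i=R_{i-1}a_i/\sqrt p$. Telescoping in (2) gives

$$
\sqrt p\,(X_v^f-\theta_v)=\xi_v^f+\beta_v^f,\qquad\xi_v^f=\sum_iW_i\varepsilon_i,\qquad\beta_v^f=-\sqrt p\,R_h\theta_v.
$$

Since $\|a_i\|^2\le p$, we have $R_iR_i^\top\preceq R_{i-1}R_{i-1}^\top-W_iW_i^\top$. Summing gives $\sum_iW_iW_i^\top\preceq I$ surely. Each $W_i$ is determined before $\varepsilon_i$ is drawn, so the exponential supermartingale gives $\mathbb E[e^{\langle y,\xi_v^f\rangle}\mid\mathcal F_{f-1}]\le e^{\|y\|^2/2}$.

Taking traces and using Assumption 3.1 gives $\mathbb E\|R_h\|_F^2\le d(1-\lambda/p)^h\le de^{-L}$, because $h\ge N_v/8$. Let $\mathcal E$ be the event $\sum_{v,f}\|\beta_v^f\|^2\le1$. By Markov's inequality it fails with probability at most $4Nde^{-L}\le\delta/2$.

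The users are independent given $\mathcal F_{f-1}$. Hence $e^f(\omega)$ is a conditionally $\sigma(\omega)$-subgaussian vector plus a remainder. By Cauchy–Schwarz, the remainder has norm at most $\sigma(\omega)$ on $\mathcal E$. This proves (a), and Lemma B.1 proves (b).

For (c), Lemma B.1 for the unit ball gives $\|e^f(\omega)\|\le C\sigma(\omega)(\sqrt d+\sqrt t)$. Now apply (a) to fold $f+1$ with $y=e^f(\omega)$. The two steps fail with probabilities at most $e^{-t}$ and $2e^{-t}$. ∎

**Lemma B.3 (Small Groups Are Undetectable).** Let $y\ge1$ and $ky^2/D\le1/9$. Partition $M$ users uniformly at random into groups of sizes $k_1\le k$ and $k_2=k_3=\dots=k$. Draw an independent $g_j\sim\mathcal N(0,I_D)$ for each group. A member of group $j$ is observed as $\pm\sqrt{y/D}\,g_j+\mathcal N(0,I_D)$, with independent uniform signs and independent noise. Then the law of the observations is within TV distance

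$$
C\,\frac{ky^2}{D}\,(1+\log M)
$$

of $\mathcal N(0,(1+y/D)I_D)^{\otimes M}$.

*Proof.* Let $P_j$ be the law when every member of groups $1,\dots,j$ has its own independent $g$. We bound $\mathrm{TV}(P_{j-1},P_j)$. Reveal the members and observations of all later groups, which have the same law in both models. Group $j$ is then a uniform subset of the remaining $M_j=k_1+\dots+k_j$ users, and $k_j/M_j\le2/j$.

Let $z\in\{0,\pm1\}^{M_j}$ be its signed indicator. Put $H_z=zz^\top-\mathrm{diag}(z_v^2)$ and $\tau=y/(D+y)$. After rescaling, the $D$ coordinates are i.i.d. $\mathcal N(0,I)$ under $P_j$. Under $P_{j-1}$ and given $z$, they are i.i.d. $\mathcal N(0,I+\tau H_z)$. Since $\tau\|H_z\|\le\tau k\le1/9$, Gaussian integration gives

$$
1+\chi^2=\mathbb E_{z,z'}\det(I-\tau^2H_zH_{z'})^{-D/2},
$$

where $z'$ is an independent copy of $z$.

Let the two supports intersect in $h$ users, and let $\Pi$ be the projection onto those coordinates. We have $H_zH_{z'}=H_z\Pi H_{z'}$ and $H_{z'}H_z=H_{z'}\Pi H_z$. By Sylvester's identity, the determinant equals $\det(I_h-\tau^2K)$, where

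$$
K=(\bar z'\bar z'^\top-I_h)(\bar z\bar z^\top-I_h)
$$

and bars denote restriction to the intersection. If $h\le1$, the determinant is $1$.

Suppose $h\ge2$, and let $x=\langle z,z'\rangle$. Given the supports, $x$ is a sum of $h$ independent signs. Expanding $K$ gives $\operatorname{tr}K=x^2-h$ and $\|K\|_F\le h(|x|+3)$. The eigenvalues of $\tau^2K$ have modulus at most $1/2$, and $|\log(1-\mu)+\mu|\le|\mu|^2$ on that disc. Schur's inequality therefore gives

$$
-\log\det(I_h-\tau^2K)\le\tau^2\operatorname{tr}K+\tau^4\|K\|_F^2.
$$

Put $\alpha=D\tau^2\le y^2/D$. Using $h\le k\le D$,

$$
-\tfrac D2\log\det(I_h-\tau^2K)\le V:=\tfrac\alpha2(x^2-h)+\alpha^2h(x^2+9).
$$

Since $\alpha h\le1/9$ and $h\ge2$, we have $|V|\le\alpha h(1+x^2/h)\le(1+x^2/h)/9$ and $\mathbb E[V\mid h]\le6\alpha^2h^2$. The variable $x/\sqrt h$ is 1-subgaussian, and $e^V\le1+V+V^2e^{|V|}$. Thus $\mathbb E[e^V\mid h]\le1+C\alpha^2h^2$. It follows that

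$$
\chi^2\le2C\alpha^2\,\mathbb E[h(h-1)]\le2C\alpha^2k_j^4/M_j^2\le8C(\alpha k/j)^2.
$$

Hence $\mathrm{TV}(P_{j-1},P_j)\le C'\alpha k/j$. Summing over $j$ proves the lemma. ∎
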